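# Optimality of the Myopic Policy for Monotone Restless Multi-Armed Bandits with Affine and Non-Affine Evolution

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study restless bandits with $n$ identical arms. A played arm is reset at random to its best or worst state, and a resting arm moves by a monotone map $\tau$ with Lipschitz constant $b\le1$. Let $\beta$ be the discount factor and $\Delta$ the range of the success probability. Mansourifard, Javidi and Krishnamachari showed that the myopic policy is optimal if $\tau$ is affine and $\beta b(1+\beta\Delta)\le1$. We prove that either hypothesis alone suffices. For affine $\tau$, no restriction on the parameters is needed. For arbitrary monotone $\tau$, the weaker bound $\beta(b+\Delta/2)\le1$ suffices, and the constant $1/2$ is the smallest possible. If any number of arms may be played at once, the exact threshold is $\beta(b+\Delta)\le1$.**

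## I. Introduction

In a multi-armed bandit problem, a player repeatedly chooses among several random reward processes, weighing the present reward against the effect of the choice on later rewards. If the arms that are not played keep their states, an index rule is optimal [1].

In Whittle's restless model [2], those arms keep moving, and the problem is PSPACE-hard [3]. One therefore looks for approximation guarantees [4], or for classes on which a simple rule is exactly optimal; see [5] for a survey. The main example of such a rule is the *myopic* policy, which maximizes the immediate expected reward. It is optimal for identical, positively correlated two-state Markov channels, with one play [6], [7] or several [8].

Mansourifard, Javidi and Krishnamachari [9] introduced a wider class, in which the evolution $\tau$ of a resting arm is not tied to the reset of a played arm. Their theorem assumes that $\tau$ is increasing and affine, with slope $b\le1$ satisfying

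$$\beta b(1+\beta\Delta)\le1. \tag{1}$$

Their abstract states the result without (1), but their theorem and proof use it. For two-state channels $b=\Delta$, so at $\beta=1$ the bound excludes every $\Delta>(\sqrt5-1)/2$. They leave non-affine evolution as an open direction.

In this work we remove (1) for affine $\tau$. We also remove affinity under the condition $\beta(b+\Delta/2)\le1$. This condition follows from (1), because $1/(1+q)\le1-q/2$ for $q\in[0,1]$. In each of three settings, we find the least $c\ge0$ for which $\beta(b+c\Delta)\le1$ guarantees that the myopic policy is optimal:

| Setting | Least $c$ |
|---|---|
| One play, affine monotone $\tau$ | $0$ (no restriction) |
| One play, arbitrary monotone $\tau$ | $1/2$ |
| Any number of plays, arbitrary monotone $\tau$ | $1$ |

Other extensions of [7] treat multi-state channels [10] and sensing errors [11], [12]. In those models, playing a channel does not affect its underlying chain. Action-dependent transitions appear in [13], [14], in regimes where service depletes an arm and the myopic policy cycles through the arms. Liu, Weber and Zhao [15] study general reset processes. They obtain asymptotic optimality, and exact optimality for time-inhomogeneous two-state chains. To our knowledge, none of these results implies ours.

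Our proof uses the backward induction and exchange of two arms found in [7]–[9]. The new step replaces the uniform Lipschitz bound on the value function in [9, Lemma 4] by a state-dependent one.

Section II gives the model and Section III the dynamic program. Section IV proves the main theorem. Section V treats sharpness and multiple plays, and Section VI concludes.

## II. Problem Formulation

There are $n\ge2$ independent arms with states in $[s_0,s_{max}]$. One arm is played at each time $t=1,\dots,T$, under the following rules:

- Playing an arm in state $s$ earns expected reward $R(s)$.
- The played arm moves to $s_{max}$ with probability $p(s)$, which we call a success. Otherwise it moves to $s_0$, a failure.
- Every other arm moves from its state $s$ to $\tau(s)\in[s_0,s_{max}]$.

Given $\beta\in[0,1]$ and the initial states, the player seeks a policy $\pi$ maximizing

$$E^\pi\Big[\sum_{t=1}^T\beta^{t-1}R(s_{\pi(t)}(t))\Big].$$

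We assume that $p$ is continuous and strictly increasing, and that $R$ is a strictly increasing affine function of $p$. This includes the non-constant affine $p$ and $R$ of [9]. Constant $p$ or $R$ is covered at the end of Section IV.

We relabel each state by its success probability and rescale the reward. Thus, without loss of generality,

$$p(s)=R(s)=s,\qquad s\in I=[L,H],\qquad \Delta=H-L>0,$$

where $L$ and $H$ are the numbers $p_0$ and $p_{max}$ of [9]. From now on $\tau:I\to I$ denotes the relabeled map. If the original $p$ is affine, relabeling preserves both the affinity and the Lipschitz constant of $\tau$.

## III. Optimal Policy and the Myopic Policy

Let $V_t$ be the optimal value from time $t$. It is a symmetric function of the $n$ states. Put $w_t=1$ for $t\le T$, and put $w_t=0$ and $V_t=0$ for $t>T$.

Suppose we play an arm in state $z$ while the others are in states $C\in I^{n-1}$, and then continue optimally. The value of this action is

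$$
\begin{aligned}
Q_t(z;C)&=w_tz+\beta zV_{t+1}(H,\tau C)+\beta(1-z)V_{t+1}(L,\tau C)\\
&=z\,\phi_t(C)+\beta V_{t+1}(L,\tau C),
\end{aligned}\tag{2}
$$

where $\tau$ acts on each coordinate and

$$\phi_t(C)=w_t+\beta\,[V_{t+1}(H,\tau C)-V_{t+1}(L,\tau C)]. \tag{3}$$

The function $V_t$ is the maximum of the $n$ action values. The myopic policy plays an arm with the largest state. It is optimal if this action always attains the maximum.

Two standard facts follow from (2) by backward induction. If $\tau$ is nondecreasing, then $\phi_t\ge0$, and $Q_t$ and $V_t$ are nondecreasing in each coordinate. If $\tau$ is affine, then $Q_t$ and $V_t$ are convex in each coordinate. For both, note that $Q_t$ is affine in the played coordinate, with slope $\phi_t$. In any other coordinate it is a constant plus a nonnegative combination of sections of $V_{t+1}$ composed with $\tau$. Taking a maximum preserves both properties.

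## IV. Optimality of Myopic Policy

We impose two conditions:

*C1:* $\tau$ is nondecreasing.

*C2:* $|\tau(y)-\tau(z)|\le b|y-z|$ for all $y,z\in I$, where $b\le1$.

A nondecreasing affine map of $I$ into itself always satisfies *C2*, and in that case we take $b$ to be its slope.

**Theorem 1:** *Assume C1 and C2, and suppose that either*

*(a) $\tau$ is affine, or*

*(b) $\beta(b+\Delta/2)\le1$.*

*Then the myopic policy is optimal for every $n$, every $T$ and all initial states.*

*Proof:* We prove the following statement by backward induction on $t$. For all $L\le y\le z\le x\le H$ and $B\in[L,x]^{n-2}$,

$$Q_t(x;z,B)-Q_t(x;y,B)\le(z-y)\,\phi_t(x,B). \tag{4}$$

It is trivial for $t>T$. Lemma 1 shows that (4) implies the theorem, and Lemma 2 reduces the induction step to one inequality. Lemma 3 proves that inequality in case (a). Lemmas 4 and 5 prove it in case (b).

**Lemma 1:** *If (4) holds at time $t$, then the myopic action is optimal at time $t$. Moreover, $z\mapsto V_t(z,C)$ is $\phi_t(C)$-Lipschitz for every $C\in I^{n-1}$.*

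*Proof:* Taking $z=x$ in (4) and using (2),

$$Q_t(x;y,B)\ge Q_t(x;x,B)-(x-y)\phi_t(x,B)=Q_t(y;x,B).$$

This is the first claim. Next write $C=(x,B)$ with $x=\max C$. For $z\ge x$ we have $V_t(z,C)=Q_t(z;C)$, which has slope $\phi_t(C)$. For $z\le x$ we have $V_t(z,C)=Q_t(x;z,B)$, and (4) applies. ■

Now fix $t\le T$ and assume (4) at all later times. Fix $x\in I$ and $B\in[L,x]^{n-2}$. For any state $z$, write $z_j=\tau^j(z)$. By *C1*, the sequence $L_j$ is nondecreasing, with a limit $L_\infty$, and $x_j\ge L_j$. Put $\theta=\beta b$, and for $j\ge1$ define

$$g_j(z)=V_{t+j}(z,L,\tau^jB),\qquad G_j(z)=V_{t+j}(z,H,\tau^jB),$$

$$f_j=\phi_{t+j}(L,\tau^jB),\qquad \alpha_j=\beta^jH^{j-1}(1-H).$$

The quantities $g_j,G_j,f_j$ vanish when $t+j>T$. By symmetry, $G_j(L)=g_j(H)$. Writing $\phi=\phi_t(x,B)$, we get from (3)

$$\phi=1+\beta[G_1(x_1)-g_1(x_1)],\qquad f_j=w_{t+j}+\beta[G_{j+1}(L_1)-g_{j+1}(L_1)]. \tag{5}$$

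By Lemma 1, $g_j$ is $f_j$-Lipschitz and the myopic action is optimal after time $t$. Every entry of $\tau^jB$ is at most $x_j$, so

$$g_j(z)=zf_j+\beta g_{j+1}(L_1)\qquad(z\ge x_j), \tag{6}$$

$$G_j(z)=w_{t+j}H+\beta HG_{j+1}(z_1)+\beta(1-H)g_{j+1}(z_1)\qquad(z\in I). \tag{7}$$

Iterating (7) gives

$$G_j(z)-G_j(y)=\sum_{i\ge1}\alpha_i\,[g_{j+i}(z_i)-g_{j+i}(y_i)]. \tag{8}$$

**Lemma 2:** *Inequality (4) holds for these $t,x,B$ if*

$$\phi\ge\theta(1-x)f_1+\theta x\sum_{j\ge1}\alpha_jb^jf_{j+1}. \tag{9}$$

*Proof:* The left side of (4) equals

$$\beta(1-x)[g_1(z_1)-g_1(y_1)]+\beta x[G_1(z_1)-G_1(y_1)].$$

Expand the second bracket by (8), and use $g_j(z_j)-g_j(y_j)\le f_jb^j(z-y)$ in each term. ■

**Lemma 3:** *In case (a), inequality (9) holds.*

*Proof:* We compare a run of successes starting now with one starting a step later. Define

$$e_j=G_j(x_j)-\beta G_{j+1}(L_j),\qquad \rho_j=\beta[g_{j+2}(L_{j+1})-g_{j+2}(L_1)].$$

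Apply (7) to both terms of $e_j$, and then (6) to $g_{j+1}(x_{j+1})$. This gives

$$e_j=H(w_{t+j}-\beta w_{t+j+1})+\beta He_{j+1}+\beta(1-H)[x_{j+1}f_{j+1}-\rho_j].$$

The first term is nonnegative and $e_j=0$ for large $j$. Hence $e_1\ge\sum_j\alpha_j[x_{j+1}f_{j+1}-\rho_j]$.

By (5) and (6), $g_1(x_1)=w_{t+1}+\beta G_2(L_1)-(1-x_1)f_1$. Therefore

$$
\begin{aligned}
\phi&=1-\beta w_{t+1}+\beta(1-x_1)f_1+\beta e_1\\
&\ge\beta(1-x_1)f_1+\beta\sum_{j\ge1}\alpha_j[x_{j+1}f_{j+1}-\rho_j].
\end{aligned}\tag{10}
$$

To bound $\rho_j$, consider the convex function

$$\psi(z)=Q_{t+j+1}(L;z,\tau^{j+1}B)=w_{t+j+1}L+\beta LG_{j+2}(z_1)+\beta(1-L)g_{j+2}(z_1).$$

Since the myopic action is optimal at time $t+j+1$,

$$\psi(H)\le Q_{t+j+1}(H;L,\tau^{j+1}B)=\psi(L)+\Delta f_{j+1}.$$

Using first the monotonicity of $G_{j+2}$ and then the convexity of $\psi$, we obtain

$$(1-L)\rho_j\le\psi(L_j)-\psi(L)\le(L_j-L)f_{j+1}.$$

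Let $\sigma\in I$ be a fixed point of $\tau$, so that $z_j=\sigma+b^j(z-\sigma)$. Then

$$\frac{L_j-L}{1-L}=\frac{\sigma-L}{1-L}(1-b^j)\le\sigma(1-b^{j+1})=x_{j+1}-b^{j+1}x.$$

Thus $x_{j+1}f_{j+1}-\rho_j\ge b^{j+1}xf_{j+1}$. Also,

$$1-x_1=b(1-x)+(1-b)(1-\sigma)\ge b(1-x).$$

Substituting these two bounds in (10) gives (9). ■

In case (b) the value function need not be convex, and we argue differently. The hypothesis implies $\theta<1$. Set

$$q=\beta\Delta,\qquad h=\theta H,\qquad \gamma=\sum_{j\ge1}\alpha_jb^j=\frac{\theta(1-H)}{1-h},\qquad \varepsilon=1-\gamma=\frac{1-\theta}{1-h}.$$

The hypothesis reads $1-\theta\ge q/2$, and $H\ge\Delta$. Hence

$$2\varepsilon(1-h)\ge q,\qquad h\ge bq. \tag{11}$$

We also use the nonnegative quantities

$$a=\beta(L_1-L),\qquad d=\beta(x_1-L_1),\qquad u=\beta(H-x_1),$$

$$d_2=\beta(x_2-L_1),\qquad r=\beta\sum_{i\ge1}\alpha_i(L_{i+1}-L_i).$$

They satisfy $a+d+u=q$ and, by *C2*, $r\le\gamma a$. Finally, let $\kappa=\theta(1-x)-u$.

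**Lemma 4:** *In case (b), if $\kappa\ge0$, there is a $\lambda$ with $0\le\lambda\le\min(\kappa,\alpha_1)$ such that*

$$\gamma d+r-\lambda d_2\le\varepsilon(1-bq). \tag{12}$$

*Proof:* First suppose that $2h+(1-b)q\ge1$. By (11), $q\le\varepsilon(1+q-bq)$. Hence

$$\gamma d+r\le\gamma q=q-\varepsilon q\le\varepsilon(1-bq),$$

and $\lambda=0$ works.

Now suppose that $2h+(1-b)q<1$. Then $h<1/2$, and $h+q<1$ because $h\ge bq$. Define

$$\xi=(u-\theta(H-x))^+,\qquad \zeta=\beta(x_1-x_2)^+,\qquad q'=q-\xi-\zeta.$$

Clearly $\xi\le u\le q$. We claim that

$$\zeta\le\xi,\qquad 0\le\beta(L_\infty-L)\le q'. \tag{13}$$

Since $L_\infty\le\tau(H)\le\min\{H,\;x_1+b(H-x)\}$, we have $\beta(H-L_\infty)\ge\xi$. This proves (13) when $\zeta=0$.

If $\zeta>0$, then $x_2<x_1$, which forces $x_1<x$. So

$$\zeta\le\theta(x-x_1)=bu-\theta(H-x)\le\xi.$$

Moreover $\tau(x_2)\le x_2$, so $L_j\le x_2$ for all $j$. Hence $\beta(H-L_\infty)\ge u+\zeta\ge\xi+\zeta$, and (13) follows.

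Next we bound $r$. We have $\alpha_1\le1-h$ and $L_2-L_1\le(L_2-L)/2$. For $i\ge2$ we have $\alpha_i\le H(1-H)\le1/4\le(1-h)/2$. Summing over $i$ and using (13),

$$r\le(1-h)q'/2. \tag{14}$$

Choose $\lambda=(\theta(1-H)-\xi)^+$. Then $\lambda\le\alpha_1$. Also $\lambda\le\kappa$, since $\kappa\ge0$ and

$$\kappa=\theta(1-H)-(u-\theta(H-x))\ge\theta(1-H)-\xi.$$

Let $d'=\min(d,d_2)=d-\zeta$. Then $0\le d'\le q'-a$ and $\lambda d_2\ge(\gamma(1-h)-\xi)d'$. Consequently,

$$
\begin{aligned}
\gamma d+r-\lambda d_2
&\le\gamma\zeta+(\gamma h+\xi)(q'-a)+r\\
&\le\gamma\zeta+(\gamma h+\xi)q'+(1-h-\xi)r\\
&\le\gamma\zeta+\frac{(1+h)q'}2\,\xi+\frac{q'}2\big[(1-h)^2+2\gamma h\big].
\end{aligned}\tag{15}
$$

The second line uses $r\le\gamma a\le a$. The third uses (14) and $h+\xi<1$.

Put $\nu=(1+h)q/2$. Then $\nu\le\varepsilon$ by (11), and $\nu\le1/2$ because $q<1-h$. Since $\zeta\le\xi$, the first two terms in the last line of (15) sum to at most

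$$(1-\nu)\zeta+\nu\xi\le(\zeta+\xi)/2.$$

For the last term, (11) gives $2\varepsilon\ge bq$ and $h\ge bq$, so

$$(1-h)^2+2\gamma h=1+h(h-2\varepsilon)\le1+\frac{h-bq}{1-h}=\frac{1-bq}{1-h}=:K.$$

As $K\ge1$, the right side of (15) is at most $K(\zeta+\xi+q')/2=Kq/2$. By (11), this is at most $\varepsilon(1-bq)$. ■

**Lemma 5:** *In case (b), inequality (9) holds.*

*Proof:* Let $\Phi=\max_{j\ge1}f_j$ and $Y=\beta[g_2(x_2)-g_2(L_1)]\ge0$. By (5) and symmetry,

$$f_j=w_{t+j}+\beta[g_{j+1}(H)-g_{j+1}(L_1)]+\beta[G_{j+1}(L_1)-G_{j+1}(L)].$$

The middle term is at most $\Phi(u+d)$. By (8), the last term is at most $\Phi r$. Maximizing over $j$ gives

$$1\ge\Phi(1-u-d-r). \tag{16}$$

For $j=1$, splitting the middle term at $x_2$ gives

$$f_1\le1+Y+\Phi(u+d-d_2+r). \tag{17}$$

In the same way, (5), (6) and (8) give

$$\phi=1+uf_1+\beta\sum_{i\ge1}\alpha_i[g_{i+1}(x_{i+1})-g_{i+1}(L_i)]\ge1+uf_1+\alpha_1Y,$$

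since every term of the sum is nonnegative. To prove (9), it therefore suffices to show that

$$M:=1+\alpha_1Y-\kappa f_1-\theta x\gamma\Phi\ge0.$$

Suppose that $\kappa<0$. By (16) and $u+d+r\le q$, we have $M\ge\Phi(1-q-H\gamma)$. Using $q\le H$ and $1-\theta\ge q/2$,

$$
\begin{aligned}
(1-q)(1-h)&=(1-q)(1-H)+(1-q)H(1-\theta)\\
&\ge(1-H)(1-q+Hq/2)\\
&\ge(1-H)H(1-q/2)\ge(1-H)H\theta.
\end{aligned}
$$

Thus $1-q\ge H\gamma$, and $M\ge0$.

Suppose that $\kappa\ge0$, and take $\lambda$ from Lemma 4. Apply (17), and then (16) multiplied by $1-\lambda\ge0$:

$$
\begin{aligned}
M&\ge1+\lambda(Y-f_1)-(\kappa-\lambda+\theta x\gamma)\Phi\\
&\ge1-\lambda-\Phi\,[\lambda(u+d-d_2+r)+\kappa-\lambda+\theta x\gamma]\\
&\ge\Phi\,[1-\theta+\varepsilon\theta x-d-r+\lambda d_2].
\end{aligned}
$$

By *C2*, $\theta x\ge\theta L+d=h-bq+d$. Since $1-\theta=\varepsilon(1-h)$, it follows that

$$M\ge\Phi\,[\varepsilon(1-bq)-\gamma d-r+\lambda d_2].$$

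This is nonnegative by (12). ■

Lemmas 2, 3 and 5 establish (4) at time $t$ in both cases. This completes the induction, and Lemma 1 gives the theorem. ■

Part (a) also holds in the degenerate cases allowed in [9]. If $R$ is constant, every policy is optimal. If $p$ is constant and $R$ is affine and strictly increasing, approximate $p$ by strictly increasing affine functions. The myopic policy does not change, and the value of each policy is continuous in $p$.

The myopic policy does not depend on $T$, so letting $T\to\infty$ extends Theorem 1 to the infinite horizon when $\beta<1$. It also gives average-reward optimality whenever the hypotheses hold with $\beta=1$.

## V. Sharpness and Multiple Plays

We first show that the constant in Theorem 1(b) cannot be improved. In particular, monotonicity and strict contraction alone do not make the myopic policy optimal.

**Theorem 2:** *For every $c\in(0,1/2)$, there is an instance satisfying C1, C2 and $\beta(b+c\Delta)=1$, with $n=2$ and $T=3$, in which the myopic policy is not optimal.*

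*Proof:* Fix $c'\in(c,1/2)$ and a small $H>0$. Take

$$\beta=1,\qquad L=0,\qquad b=1-cH,\qquad \tau(z)=(bz-c'H)^+.$$

From states $(x,y)$, playing $x$ first and continuing myopically earns

$$J(x,y)=x(1+H+H^2)+(1+H)(1-x)\tau(y)+(1-H)x\,\tau^2(y).$$

For small $H$ we have $b^2>c'(1+b)$. We can then choose $y<x=H$ with $\tau^2(y)>0$. At both $z=x$ and $z=y$,

$$\tau(z)=bz-c'H,\qquad \tau^2(z)=b^2z-(1+b)c'H.$$

Substituting,

$$\frac{J(x,y)-J(y,x)}{x-y}=H^2+(1+H)(c+c')H-(1-H)(1+b)c'H.$$

The right side is $(c-c')H+O(H^2)$, which is negative for small $H$. So playing the smaller state first is strictly better. ■

Now let a fixed number $k<n$ of arms be played at each time. The played arms reset independently and their rewards add. The myopic policy plays $k$ arms with the largest states.

**Theorem 3:**

*(a) Fix $\beta,b\in[0,1]$ and $0\le L<H<1$. The myopic policy is optimal for all $k,n,T$, all initial states and all $\tau$ satisfying C1 and C2 if and only if $\beta(b+\Delta)\le1$.*

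*(b) With multiple plays, the myopic policy can fail even when $\tau$ is an increasing affine contraction.*

*Proof:* As before, let $q=\beta\Delta$.

*Sufficiency in (a).* This is a Lipschitz argument of the kind used in [11]. Put $\Lambda=1/(1-q)$, and suppose that $V_{t+1}$ is nondecreasing and $\Lambda$-Lipschitz in each coordinate.

Each action value at time $t\le T$ is affine in a played coordinate, with slope in $[1,1+q\Lambda]=[1,\Lambda]$. In a resting coordinate it is nondecreasing, with Lipschitz constant $\beta b\Lambda\le1$. So $V_t$ inherits both properties.

Now exchange a played state $y$ with a resting state $x>y$. Raising the played coordinate gains at least $x-y$, and lowering the resting coordinate loses at most $x-y$. Repeated exchanges lead to the myopic action without loss.

*Necessity in (a).* Suppose that $\beta b>1-q$. Choose $\sigma\in(L,H)$ close to $H$, and $T$ large, so that

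$$\beta(b-H+\sigma)\sum_{i=0}^{T-2}q^i>1. \tag{18}$$

Put $\delta=(H-\sigma)/2$ and $\tau(z)=\sigma+b(z-H+\delta)^+$. Fix $\mu$ with

$$1-H<\mu<(1-H)(1+H-\sigma).$$

Start with $k$ arms at $H$ and $m=\lfloor\mu k\rfloor$ arms at $H-\delta$.

We compare two policies, indexed by $\chi\in\{0,1\}$. Policy $0$ is myopic. Policy $1$ replaces one of the $k$ best arms by a worse arm at time $1$, and is myopic afterwards. Let $N_t$ be the number of failures at time $t$, so that the expected reward at time $t$ is $k-EN_t$. Let $E_t$ denote expectation given the outcomes up to time $t$.

We have $EN_1=(1-H)k+\chi\delta$. If $1\le N_1\le m$, each failed arm is replaced by one that was resting. Hence

$$E_1N_2=(1-H)k+(H-\sigma)N_1-\chi b\delta.$$

Suppose in addition that $N_2,\dots,N_t\ge m$, where $t\ge2$. At time $t+1$ the policy then plays $k-N_t$ arms at $H$, $m$ arms at $\sigma$ and $N_t-m$ arms at $L$. Hence

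$$E_tN_{t+1}=(1-H)k+(H-\sigma)m+\Delta(N_t-m).$$

Let $k\to\infty$ with $T$ fixed. The choice of $\mu$ also gives $1-H+(H-\sigma)\mu>\mu$. By Hoeffding's inequality, applied at each step, the event $\{1\le N_1\le m,\ N_2,\dots,N_T\ge m\}$ fails with probability exponentially small in $k$, under either policy.

Let $\eta_t$ be $EN_t$ under policy $1$ minus $EN_t$ under policy $0$. Since $N_t\le k$, the formulas above give

$$\eta_1=\delta,\qquad \eta_2=(H-\sigma-b)\delta+o(1),\qquad \eta_{t+1}=\Delta\eta_t+o(1)\quad(t\ge2).$$

By (18), $\sum_t\beta^{t-1}\eta_t<0$ for large $k$. So policy $1$ is strictly better.

*Part (b).* Take $\beta=1$, $I=[0,1]$ and $\tau(s)=bs$, with $1/\sqrt2<b<1$. Start with $k$ arms at $z+\delta<1$ and $m=\lfloor\mu k\rfloor$ arms at $z$, where $z,\delta>0$. Put

$$\ell_1=1-z-\delta,\qquad \ell_2=(1-bz)\ell_1,\qquad \ell_3=(1-b^2z)\ell_2,$$

and choose $\mu\in(\ell_1+\ell_2,\ \ell_1+\ell_2+\ell_3)$.

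We compare the same two policies. Outside an event of exponentially small probability, the untried arms run out at time $4$. In that case $N_t=N_4$ for all $t\ge4$. Up to $o(1)$ terms,

$$EN_1=\ell_1k+\chi\delta,\qquad EN_2=(1-bz)EN_1-\chi b\delta,$$

$$EN_3=(1-b^2z)EN_2,\qquad EN_4=EN_3-b^3z(m-EN_1-EN_2).$$

Hence, for every $t\ge4$,

$$\eta_t=\delta\,[(1-b^2z)(1-b-bz)+b^3z(2-b-bz)]+o(1).$$

As $z\to1$, the bracket tends to $(1-b)^2(1-2b^2)<0$. Take $z$ close to $1$, then $T$ large, and then $k$ large. This gives $\sum_t\eta_t<0$. ■

## VI. Conclusion

With one play, the myopic policy is optimal on the whole monotone affine class of [9], for every discount factor. It remains optimal for arbitrary monotone evolution when $\beta(b+\Delta/2)\le1$, and no smaller constant can replace $1/2$. With an unrestricted number of plays, $\beta(b+\Delta)\le1$ is the exact threshold.

Some questions remain. The examples in Theorem 2 have small $\Delta$, so we have not determined the exact single-play threshold for each fixed $\Delta$. The examples in Theorem 3 use many plays, and a better bound may hold for a fixed $k\ge2$. Our results also do not cover rewards that are nonlinear in the success probability.
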